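\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jr}{\overline{\mathcal{J}}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\GH}{\Gamma_H}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\osc}{\operatorname{osc}_h}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Relaxation and Convergence of Nonconvex Learned Finite Element Regularizers in Electrocardiographic Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

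\begin{document}
\maketitle

\begin{abstract}
In electrocardiographic imaging (ECGI), potentials on the heart are inferred from electrodes on the torso, and learned Fields-of-Experts (FoE) regularizers can stabilize this inference.
Their space--time finite element discretization is known to converge only for convex potentials, although nonconvex ones reconstruct better.
We remove the convexity assumption.
We identify the $\Gamma$-limit for all admissible parameters, prove an algebraic rate for the minimal energies without assuming that a continuous minimizer exists, and give a necessary and sufficient condition for Mosco convergence.
We also show that the mass-lumped energy used in computations can produce the wrong minimal value in the limit, and we prove convergence of a corrected quadrature scheme.
\end{abstract}

\section{Introduction}
Locating the origin of an arrhythmia requires knowledge of the electrical potential on the heart.
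ECGI estimates this potential from recordings on the skin.
The torso damps fine spatial detail, so the estimate depends heavily on the regularizer~\cite{Fr14}.

FoE regularizers~\cite{Du25,Go24,Ro05} apply learned potentials to learned filter responses.
Haas, Grandits, Pinetz, Beiert, Pezzuto, and Effland~\cite{Ha26} adapted them to ECGI by coupling the surface gradient with temporal filters.
For convex potentials, they proved Mosco convergence of the finite element energies and weak subsequential convergence of minimizers~\cite[Theorems~2 and~3]{Ha26}.
Their best reconstructions come from nonconvex potentials.
They leave this case open and suggest adding higher-order terms to the energy to treat it.
Since then, rates have been obtained for the convex total generalized variation~\cite{Ka26}, and existence of minimizers on a fixed mesh has been shown for a nonconvex spatial prior~\cite{Ha26b}.

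For a scalar integral functional that controls the full gradient, relaxation amounts to convexifying the integrand~\cite{Ek76}.
Finite element estimates are available for multiwell energies~\cite{Ch92,Ch95} and for relaxed double-well problems~\cite{Ca97}.
These results do not cover the model of~\cite{Ha26}.
Its discrete potentials act on a projected gradient, which is neither a gradient nor tangential.
Moreover, it controls no time derivative, and relaxation under such partial coercivity can be nonlocal~\cite{Da10}.

In this work, we settle the nonconvex case for the unmodified energies of~\cite{Ha26} on shape-regular meshes.
The $\Gamma$-limit is obtained by freezing the filter responses and convexifying the energy of each time slice, data term included, as a functional on $H^1$ (Theorem~\ref{th:gamma}).
Mosco convergence holds exactly when these slice energies are already convex (Theorem~\ref{th:mosco}).
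The discrete minima always converge to the infimum of the original energy (Theorem~\ref{th:min}).
For kernels and data of bounded variation and time steps of order $h$, the error is $O(h^{2/9})$ in ECGI and $O(h^{2/7})$ in denoising, plus the errors in the forward operator, kernels, and data.
In the convex case, we improve weak subsequential convergence to strong convergence with an error bound.

Several tools are borrowed.
Convexification by rapid switching in time is classical in optimal control~\cite{Wa72}.
We quantify it by independent sampling, as in Maurey's empirical method and the gap estimates of~\cite{Bo22}.
Our spatial oscillations follow the cut-off and interpolation strategy of~\cite{Ch92,Ch95}, and their profile is the stepped plane familiar from lozenge tilings~\cite{Ke09}.

Section~2 describes the model and its relaxation, and Section~3 the discretization.
Section~4 contains the convergence proofs.
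Section~5 shows by examples that the relaxation and a correction of the quadrature are both needed.

\section{Methods}
We recall the model of~\cite{Ha26}, isolate the properties that we use, and define the limit energy.

\subsection{Forward Problem}
The epicardium $\GH\subset\R^d$, $d\in\{2,3\}$, is a compact $C^2$ hypersurface without boundary.
We write $\n$ for its unit normal, $\Pi(x)$ for the orthogonal projection onto the tangent space $T_x$, and $\nabla$ for the surface gradient.
The norm of $L^2(\GH)$ is $\norm{\cdot}$.
With $\T=(0,T)$, set
\[
X=H^1(\GH),\qquad \V=L^2(\T;X),\qquad \Y=L^2(\GH\times\T).
\]
The forward operator is a linear map $B$ from $X$ to a separable Hilbert space $\Hs$ such that, for some $\beta\in(0,1]$,
\begin{equation}\label{eq:B}
|Bv|\le C\norm{v}^{\beta}\norm{v}_X^{1-\beta}.
\end{equation}
In ECGI, $Bv$ collects the $N_\Sigma$ electrode averages of the torso potential with epicardial values $v$, and $\Hs=\R^{N_\Sigma}$ with $|z|^2=N_\Sigma^{-1}\sum_i z_i^2$.
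This operator is bounded on $H^{1/2}(\GH)$~\cite[Section~2.1]{Ha26}, so~\eqref{eq:B} holds with $\beta=1/2$.
In denoising, $B$ is the embedding into $\Hs=L^2(\GH)$ and $\beta=1$.

\subsection{Inverse Problem and Spatiotemporal Regularizer}
Given kernels $k\in L^1(\R;\R^N)$ and data $z\in L^2(\T;\Hs)$, let $Ku(t)=\int_\T k(t'-t)u(t')\dx t'$ and
\[
\J(u)=\frac12\int_\T|Bu-z|^2\dx t+\int_\T\int_{\GH}f(u,\nabla u,Ku)\dx S\dx t,\qquad u\in\V.
\]
The density is a function of $y=(s,p,w)\in\R\times\R^d\times\R^N$.
We assume only that
\begin{equation}\label{eq:f}
f=q+\psi,\qquad q\text{ is a positive definite quadratic form},\qquad D\psi\text{ is bounded and Lipschitz}.
\end{equation}
In particular, $|f(y)-f(y')|\le C(1+|y|+|y'|)|y-y'|$.

The FoE density of~\cite{Ha26} is $f(s,p,w)=\lambda_\theta\sum_{i=1}^N\phi_i(\epsilon_\theta s,p,w_i)$, where
\begin{equation}\label{eq:phi}
\phi_i(\mathbf y)=\mu_iM_{\mu_i}(\mathbf y)-\mu_iM_{\eta_i\mu_i}(Q_i\mathbf y)+\frac{\epsilon_\omega}{2}\Big(|\mathbf y|^2-\frac{|Q_i\mathbf y|^2}{\eta_i}\Big)
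\end{equation}
and $M_\mu(\mathbf y)=\min_{\mathbf y'}\{|\mathbf y'|_\infty+|\mathbf y-\mathbf y'|^2/(2\mu)\}$.
All scalar parameters are positive, and the matrices satisfy $\norm{Q_i}_2^2<\eta_i$.
The last terms in~\eqref{eq:phi} therefore add up to a positive definite form $q$.
Since $DM_\mu(\mathbf y)$ is the projection of $\mathbf y/\mu$ onto the $\ell^1$-ball, \eqref{eq:f} holds for all admissible parameters.
The convex subclass treated in~\cite{Ha26} corresponds to $Q_i=0$.

\subsection{Relaxed Energy}
For $v\in X$ and $w\in L^2(\GH)^N$, define the slice energy and its convex envelope in $v$ by
\[
F(v,w)=\frac12|Bv|^2+\int_{\GH}f(v,\nabla v,w)\dx S,\qquad
F^\co(v,w)=\inf\sum_j\lambda_jF(v_j,w).
\]
The infimum runs over all finite convex combinations $v=\sum_j\lambda_jv_j$ in $X$.
With the affine functional $\Lambda(u)=\int_\T(\frac12|z|^2-\langle Bu,z\rangle)\dx t$, we have $\J(u)=\int_\T F(u,Ku)\dx t+\Lambda(u)$.
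The relaxed energy is
\begin{equation}\label{eq:relaxed}
\Jr(u)=\int_\T F^\co\big(u(t),Ku(t)\big)\dx t+\Lambda(u).
\end{equation}

\section{Finite Element Discretization}
We use the spaces and operators of~\cite{Ha26}.
Throughout, $h$ is sufficiently small, and the constants $c,C>0$ depend neither on the discretization parameters nor on the functions being estimated.

\subsection{Function Spaces and Lifting}
The surface is approximated by conforming, shape-regular simplicial meshes of size $h$ with vertices on $\GH$.
Neighboring elements have comparable diameters, as is automatic on the boundary of a shape-regular torso mesh.
The closest point projection maps each mesh homeomorphically onto $\GH$ and moves points by $O(h^2)$.
We identify elements and functions with their lifts.
Let $X_h\subset X$ be the $P_1$ space, $I_h$ the nodal interpolation, and $\nabla_h$, $\n_h$, $S_h$ the gradient, normal, and measure of the polyhedral surface.
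We use without further mention the standard estimates~\cite{El13}
\[
|\mathrm dS_h/\mathrm dS-1|+|\n_h-\n|\le Ch,\qquad |\nabla_hv-\nabla v|\le Ch|\nabla v|\quad(v\in X_h).
\]
The inner product and norm of $L^2(S_h)$ are $(\cdot,\cdot)_h$ and $\norm{\cdot}_h$.
The time grid is $t_n=n\delta$, where $T/\delta\in\mathbb N$ and $\delta\to0$ as $h\to0$.
The space $\V_h$ consists of the continuous, piecewise affine functions from $[0,T]$ to $X_h$.
Every $u\in\V$ is a strong limit of functions $u_h\in\V_h$.

\subsection{Linear Operators}
Let $P$ be the componentwise $(\cdot,\cdot)_h$-orthogonal projection onto $X_h$, and let $I^{\rm t}$ be nodal interpolation in time.
The operator $K_h$ is defined like $K$, with a kernel $k_h$ that is piecewise affine on the grid $\delta\Z$.
Thus $K_hu$ is continuous and piecewise cubic in time for $u\in\V_h$.
The data $z_h$ are continuous and piecewise affine, and $B_h:X_h\to\Hs$ is linear.
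We assume
\[
\Delta_h=\sup_{0\ne v\in X_h}\frac{|B_hv-Bv|}{\norm{v}_X}+\norm{k_h-k}_{L^1}+\norm{z_h-z}_{L^2}\longrightarrow0.
\]
Since $B$ is compact by~\eqref{eq:B}, the first term tends to zero exactly when $v_h\rightharpoonup v$ in $X$ implies $B_hv_h\to Bv$.
For the finite element torso model, this is the consistency provided by~\cite[Lemma~2]{Ha26}.

Extend $z$ by zero and put
\[
\varpi(\tau)=\sup_{|a|\le\tau}\Big(\norm{k(\cdot+a)-k}_{L^1(\R)}+\norm{z(\cdot+a)-z}_{L^2(\R)}^2\Big).
\]
This function is bounded, tends to zero with $\tau$, and satisfies $\varpi(3\tau)\le9\varpi(\tau)$.
All errors will be measured by
\begin{equation}\label{eq:Eh}
E_h=h^\gamma+\delta^{1/3}+\varpi(\delta^{2/3})^{1/2}+\Delta_h\longrightarrow0,\qquad\gamma=\frac{2\beta}{2+5\beta}.
\end{equation}
If $k$ and $z$ have bounded variation, then $\varpi(\tau)\le C\tau$.
If also $\delta=O(h)$, then $E_h\le Ch^\gamma+\Delta_h$.

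\subsection{Energy Functionals}
The energy analyzed in~\cite[(16)]{Ha26} is integrated exactly:
\begin{equation}\label{eq:exact}
\J_h^{\rm ex}(u)=\frac12\int_\T|B_hu-z_h|^2\dx t+\int_\T\int_{\GH}q(u,\nabla_hu,K_hu)+\psi(u,P\nabla_hu,I^{\rm t}K_hu)\dx S_h\dx t.
\end{equation}
We also treat a scheme based on nodal quadrature.
Let $x_j$ be the vertices, $m_j$ the lumped masses, and $\delta_n$ the trapezoidal weights, and set
\[
R_h^{\rm lump}(u)=\sum_{n,j}\delta_nm_j\,f\big((u,P\nabla_hu,K_hu)(x_j,t_n)\big).
\]
For a fixed $\alpha>0$, the nodal scheme is
\begin{equation}\label{eq:nodal}
\J_h^{\rm nod}(u)=R_h^{\rm lump}(u)+\sum_n\delta_n\Big(\frac12|B_hu(t_n)-z_h(t_n)|^2+\alpha\norm{(I-P)\nabla_hu(t_n)}_h^2\Big).
\end{equation}
The last term is a gradient projection stabilization as in~\cite{Co97}.
From now on, $\J_h$ denotes either~\eqref{eq:exact} or~\eqref{eq:nodal}, extended by $+\infty$ outside $\V_h$.

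The following notation covers both schemes.
For $v\in X_h$, let $v^\flat$ equal $v(x_j)$ on the barycentric dual cell of $x_j$.
In the exact scheme, put $\widetilde P=P$ and $u^\sharp=u$.
In the nodal scheme, put $\widetilde Pg=(Pg)^\flat$, and let $u^\sharp(t)$ be the value of $u$ at the time node nearest to $t$.
On $X_h$ and $\V_h$, respectively, these operations change $L^2$-norms by bounded factors only.
Also, $u^\sharp-u$ has mean zero on each time step for $u\in\V_h$.
For $v\in X_h$, the discrete slice energy is
\[
F_h(v,w)=\frac12|Bv|^2+
\begin{cases}
\int_{\GH}q(v,\nabla_hv,w)+\psi(v,\widetilde P\nabla_hv,w)\dx S_h&\text{(exact)},\\[1mm]
\int_{\GH}f(v,\widetilde P\nabla_hv,w)+\alpha|(I-P)\nabla_hv|^2\dx S_h&\text{(nodal)}.
\end{cases}
\]

\section{Convergence}
We first reduce the discrete energies to slice energies, then compare $F_h$ with $F$ in both directions, and finally construct oscillations in time.
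Because functions are identified with their lifts, the $\mathcal Z$-topologies of~\cite{Ha26} are the weak and strong topologies of $\V$.

\begin{definition}[$\Gamma$- and Mosco convergence~\cite{Br02,Mo69}]
The energies $\J_h$ $\Gamma$-converge weakly to $\mathcal I$ if
\begin{enumerate}
\item $u_h\rightharpoonup u$ in $\V$ implies $\mathcal I(u)\le\liminf_h\J_h(u_h)$;
\item every $u\in\V$ admits $u_h\rightharpoonup u$ with $\limsup_h\J_h(u_h)\le\mathcal I(u)$.
\end{enumerate}
They Mosco-converge if, in addition, the sequence in 2 can be chosen to converge strongly.
\end{definition}

We begin with bounds on the slice energies.

\begin{lemma}\label{lem:slice}
Each $\Phi\in\{F,F^\co,F_h\}$ satisfies, on its domain,
\begin{gather*}
c(\norm{v}_X^2+\norm{w}^2)-C\le\Phi(v,w)\le C(1+\norm{v}_X^2+\norm{w}^2),\\
|\Phi(v,w)-\Phi(v',w')|\le C(1+\norm{v}_X+\norm{v'}_X+\norm{w}+\norm{w'})(\norm{v-v'}_X+\norm{w-w'}).
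\end{gather*}
\end{lemma}
\begin{proof}
For $F$ and $F_h$, use~\eqref{eq:f} and the $L^2$-boundedness of $\widetilde P$.
In the nodal scheme, the two integrands together control $\norm{\nabla_hv}^2$.
The growth bounds pass to $F^\co$ because the lower bound is convex in $v$.
Hence an almost optimal combination for $F^\co(v,w)$ satisfies $\sum_j\lambda_j\norm{v_j}_X^2\le C(1+\norm{v}_X^2+\norm{w}^2)$.
Testing $F^\co(v',w')$ with $v_j+v'-v$, and then exchanging the roles, gives the second estimate.
\end{proof}

Next, we consider the temporal operator.

\begin{lemma}\label{lem:time}
Let $A$ average over the intervals $Z_b$ of a partition of $\T$ with $\tau\le|Z_b|\le3\tau$.
With operator norms taken on $\Y$ or on $\V$,
\[
\norm{(I-A)K}+\norm{K(I-A)}\le C\varpi(\tau),\quad
\norm{(I-A)z}_{L^2}^2\le C\varpi(\tau),\quad
\norm{K\mathbf 1_{Z_b}}_{L^2(\T)}^2\le C\varpi(\tau)|Z_b|.
\]
Moreover, $K:\V\to\Y^N$ is compact, and $\Jr$ is coercive, continuous, and sequentially weakly lower semicontinuous on $\V$.
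\end{lemma}
\begin{proof}
For a Hilbert space valued $g\in L^2(\R)$, Jensen's inequality gives
\[
\norm{(I-A)g}_{L^2(\T)}^2\le\frac1\tau\int_{-3\tau}^{3\tau}\norm{g(\cdot+a)-g}_{L^2(\R)}^2\dx a.
\]
Apply this to $z$ and, with Young's inequality, to $Ku$.
The adjoint of $K$ has the reflected kernel, which yields the bound on $K(I-A)$.
Next,
\[
\int_a^{a+3\tau}|k|\dx t=\int_a^\infty\big(|k(t)|-|k(t+3\tau)|\big)\dx t\le\varpi(3\tau).
\]
Thus $\norm{K\mathbf 1_{Z_b}}_{L^\infty}\le9\varpi(\tau)$, while $\norm{K\mathbf 1_{Z_b}}_{L^1}\le\norm{k}_{L^1}|Z_b|$.
This proves the third estimate.

By Rellich's theorem, $AK:\V\to\Y^N$ is compact, and so is its norm limit $K$.
If $u_i\rightharpoonup u$, Lemma~\ref{lem:slice} therefore allows us to replace $Ku_i$ by $Ku$ in $\Jr(u_i)$ with an error $o(1)$.
The resulting functional of $u_i$ is convex and continuous, hence weakly lower semicontinuous.
Coercivity and continuity follow from Lemma~\ref{lem:slice}.
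\end{proof}

To control the projected gradient, let $\omega_J$ be the union of the elements that touch the element $J$, and define the seminorm
\[
\osc(g)^2=\sum_J\min_{g_J\text{ constant}}\norm{g-g_J}_{L^2(\omega_J)}^2.
\]
We have $\osc(g)\le C\norm{g}$, and Poincar\'e's inequality gives $\osc(g)\le Ch\norm{g}_X$.
Hence $\osc(g)\to0$ for each $g\in L^2$.
Also, $\osc(\Psi\circ g)\le\operatorname{Lip}(\Psi)\osc(g)$ for Lipschitz maps $\Psi$.

\begin{lemma}\label{lem:proj}
For both choices of $\widetilde P$, all $g,\chi\in L^2(\GH)^d$, and all $v\in X_h$,
\begin{gather*}
\norm{\widetilde Pg-g}\le C\osc(g),\qquad|(\widetilde Pg-g,\chi)_h|\le C\osc(g)\osc(\chi),\\
\norm{\n\cdot\widetilde P\nabla_hv}\le Ch^{1/2}\norm{v}_X.
\end{gather*}
\end{lemma}
\begin{proof}
The Cl\'ement interpolant~\cite{Cl75} whose nodal values are patch averages is locally $L^2$-bounded and preserves constants.
Hence $\norm{Pg-g}\le C\osc(g)$.
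The second bound for $P$ follows from $(Pg-g,\chi)_h=(Pg-g,\chi-P\chi)_h$.
For $p=Pg$, the difference $p^\flat-p$ has $S_h$-mean zero on every element, and $\norm{p^\flat-p}\le C\osc(p)\le C\osc(g)$.
This gives the first two bounds in the nodal case.

For a fixed Lipschitz matrix field $a$ and the hat functions $\varphi_j$, we have $ap-I_h(ap)=\sum_j(a-a(x_j))p(x_j)\varphi_j$.
Thus $\norm{ap-I_h(ap)}\le Ch\norm{p}$.
Take $g=\nabla_hv$ and $a=\n\otimes\n$.
Since $\n_h\cdot g=0$, we have $|ag|\le Ch|g|$, and
\[
\norm{\n\cdot p}_h^2=(p-g,ap-I_h(ap))_h+(ag,p)_h\le Ch\norm{g}^2.
\]
Finally, $\norm{\n\cdot p^\flat}\le\norm{(I_h(\n\cdot p))^\flat}+Ch\norm{p}\le C\norm{\n\cdot p}+Ch\norm{p}$.
\end{proof}

We can now express $\J_h$ through $F_h$.

\begin{lemma}\label{lem:reduce}
For $u\in\V_h$,
\[
\Big|\J_h(u)-\int_\T F_h(u^\sharp,Ku^\sharp)\dx t-\Lambda(u^\sharp)\Big|\le CE_h(1+\norm{u}_\V^2),\qquad\J_h(u)\ge c\norm{u}_\V^2-C.
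\]
If $u_h\in\V_h$ converges strongly to $u$ in $\V$, then $\J_h(u_h)\to\J(u)$.
\end{lemma}
\begin{proof}
Let $A_\delta$ average over the time steps.
Equivalence of norms on cubic polynomials gives
\begin{equation}\label{eq:cubic}
\norm{I^{\rm t}W-W}_{L^2(\T)}+\norm{W^\sharp-W}_{L^2(\T)}\le C\norm{(I-A_\delta)W}_{L^2(\T)}
\end{equation}
for continuous, piecewise cubic $W$ with values in a Hilbert space.
Moreover, $K(u-u^\sharp)=K(I-A_\delta)(u-u^\sharp)$.
By Lemma~\ref{lem:time} and Young's inequality, each of $K_hu$, $I^{\rm t}K_hu$, and $(K_hu)^\sharp$ thus lies within $CE_h\norm{u}_\V$ of $Ku^\sharp$ in $\V^N$.
Likewise, $\norm{z_h^\sharp-z}_{L^2}\le CE_h$.
The sums in~\eqref{eq:nodal} are integrals of the step functions obtained by applying $\sharp$ and $\flat$, and $\norm{v^\flat-v}\le Ch\norm{v}_X$ on $X_h$.
Making these replacements, and replacing $B_h$ by $B$, proves the first estimate.
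The second follows from Lemma~\ref{lem:slice}.

If $u_h\to u$, then $u_h^\sharp\to u$ in $\V$ by~\eqref{eq:cubic}.
By Lemma~\ref{lem:proj}, $P$ and $\widetilde P$ are uniformly bounded and converge strongly to the identity.
Hence $\nabla_hu_h^\sharp$ and its images under $P$ and $\widetilde P$ converge to $\nabla u$ in $\Y^d$, and the last claim follows.
\end{proof}

The spatial construction needs a mollifier.
Fix a smooth radial function $\vartheta:\R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$.
For small $\rho>0$, set
\[
\kappa(x,x')=\frac{\vartheta((x-x')/\rho)}{\mathcal N(x)},\quad
\mathcal N(x)=\int_{\GH}\vartheta\Big(\frac{x-x'}\rho\Big)\dx S(x'),\quad
\mathcal Sg(x)=\int_{\GH}\kappa(x,x')g(x')\dx S(x').
\]
We use two standard facts for $g\in X$ and small $\varrho>0$:
\begin{equation}\label{eq:poincare}
\iint_{|x-x'|<\varrho}|g(x)-g(x')|^2\dx S\dx S\le C\varrho^{d+1}\norm{\nabla g}^2,\qquad\int_{\GH}\nabla g\dx S=\int_{\GH}g\,\mathbf H\dx S.
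\end{equation}
The first is the $H^1$ translation estimate in charts.
In the second, $\mathbf H$ is the mean curvature vector, suitably oriented, which is bounded.

\begin{lemma}\label{lem:moll}
Let $\rho$ and $h/\rho$ be small.
Then $\int\kappa(x,x')\dx S(x)=1+O(\rho)$, and for $g\in L^2(\GH)$ and $v\in X$,
\begin{gather*}
\norm{\mathcal Sg}+\rho\norm{\mathcal Sg}_X+\rho\norm{\mathcal S^*g}_X\le C\norm{g},\qquad
\iint\kappa\,|v(x)-v(x')|^2\dx S\dx S\le C\rho^2\norm{v}_X^2,\\
\norm{I_h\mathcal Sv-v}\le C\rho\norm{v}_X,\qquad
\norm{\nabla_hI_h\mathcal Sv-\mathcal S\nabla v}\le C(\rho+h/\rho)\norm{v}_X.
\end{gather*}
\end{lemma}
\begin{proof}
Writing $\GH$ as a graph over $T_x$ gives $\mathcal N(x)=c_0\rho^{d-1}(1+O(\rho))$ on $\GH$, with $c_0$ independent of $x$.
This proves the first claim.
Within distance $\rho/4$ of $\GH$, we have $\mathcal N\ge c\rho^{d-1}$, so the ambient derivatives of $\kappa$ of order $i\le2$ are $O(\rho^{1-d-i})$.
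Schur's test and~\eqref{eq:poincare} give the first line of estimates.

Put $a(x)=\rho^{-d}\int_{|x'-x|<2\rho}|v(x')-v(x)|\dx S(x')$.
Then $\norm{a}\le C\norm{v}_X$ by~\eqref{eq:poincare}, and $|\mathcal Sv-v|\le C\rho a$.
With $\vartheta_\rho=\vartheta(\cdot/\rho)$,
\[
\nabla\mathcal Sv(x)=\frac1{\mathcal N(x)}\int_{\GH}\Pi(x)D\vartheta_\rho(x-x')\,\big(v(x')-\mathcal Sv(x)\big)\dx S(x').
\]
Replacing $\Pi(x)$ by $\Pi(x')$ costs $O(\rho a(x))$.
The vector $\Pi(x')D\vartheta_\rho(x-x')$ is minus the surface gradient of $\vartheta_\rho(x-x')$ in $x'$.
Integration by parts therefore gives $|\nabla\mathcal Sv-\mathcal S\nabla v|\le C\rho a$.

Since $\mathcal S$ preserves constants, $|D\mathcal Sv|+\rho|D^2\mathcal Sv|\le Ca(x)$ on the ambient ball of radius $\rho/4$ around $x$.
This ball contains the flat simplex belonging to $x$.
Taylor's formula and shape regularity yield $|I_h\mathcal Sv-\mathcal Sv|\le Cha$ and $|\nabla_hI_h\mathcal Sv-\nabla\mathcal Sv|\le C(h/\rho)a$.
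This proves the second line.
\end{proof}

Next, we describe the optimal oscillations at one point.
For $y=(s,p,w)$ and $\xi\in\R^d$, write $y+\xi=(s,p+\xi,w)$.
Define the tangential convex envelope
\[
f^c(x,y)=\inf\Big\{\sum_j\lambda_jf(y+\xi_j):\ \xi_j\in T_x,\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_j\xi_j=0\Big\}.
\]

\begin{lemma}\label{lem:wells}
The function $f^c(x,y)-q(y)$ is globally Lipschitz in $(x,y)$.
For every $(x,y)$, there are $\nu\in T_x$ and distinct $\xi_0,\dots,\xi_m\in T_x$, $m\le d-1$, with $|\nu|\le C(1+|y|)$, $|\xi_j|\le C$, and
\begin{equation}\label{eq:wells}
f(y+e+\xi_j)\le f^c(x,y+e)+\nu\cdot\xi_j+C|e|^2\qquad\text{for all }e\in T_x.
\end{equation}
For every $\ell>0$, there is a continuous $\varphi:\R^d\to[-\ell,\ell]$ that is locally affine, with gradient in $\{\xi_0,\dots,\xi_m\}$, away from the hyperplanes $\{x':(\xi_i-\xi_j)\cdot x'\in\ell\Z\}$, $i\ne j$.
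\end{lemma}
\begin{proof}
The function $g(\xi)=f(y+\xi)$ on $T_x$ is continuous and superlinear, with convex envelope $f^c(x,y+\cdot)$.
The infimum defining $f^c(x,y)$ is therefore attained~\cite[Chapter~IX]{Ek76}.
Let $\nu$ be a subgradient of the envelope at $0$.
Then $g(\xi)\ge f^c(x,y)+\nu\cdot\xi$, with equality at all points of an optimal combination that have positive weight.
By Carath\'eodory's theorem, we may take these points $\xi_j$ affinely independent, with $\lambda_j>0$.

It follows that $Dg(\xi_j)=\nu$ for all $j$.
Hence $2q(0,\xi_i-\xi_j,0)\le2\norm{D\psi}_\infty|\xi_i-\xi_j|$.
As $0$ lies in the convex hull of the $\xi_j$, this bounds $\xi_j$ and then $\nu$.
Taylor's formula gives
\[
g(\xi_j+e)\le f^c(x,y)+\nu\cdot\xi_j+\nu\cdot e+C|e|^2,
\]
and the subgradient inequality proves~\eqref{eq:wells}.

The mixed terms of $q$ cancel in any admissible combination.
Thus $f^c-q$ is the minimum of $\sum_j\lambda_j[q(0,\xi_j,0)+\psi(y+\xi_j)]$.
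Using the bounded vectors $\Pi(x')\xi_j$ as competitors at $(x',y')$ proves the Lipschitz bound.

If $m=0$, take $\varphi=0$.
Otherwise, let $\lambda=(\lambda_1,\dots,\lambda_m)$.
The hyperplanes $a_i\in\Z$ and $a_i-a_j\in\Z$ cut $\R^m$ into the simplices of the Kuhn triangulation.
Let $\Psi$ be the piecewise affine interpolant of $a\mapsto\lfloor\lambda\cdot a\rfloor-\lambda\cdot a$, $a\in\Z^m$, so that $|\Psi|\le1$.
The vertices of each simplex form a path that takes one unit step in each coordinate direction.
Along this path, the increments of $\lfloor\lambda\cdot a\rfloor$ are nonnegative integers.
Their sum is at most $1$, because $\lambda_1+\dots+\lambda_m<1$.
Hence $D\Psi+\lambda\in\{0,\ee_1,\dots,\ee_m\}$.
Since $\sum_{i\ge1}\lambda_i(\xi_i-\xi_0)=-\xi_0$, the function
\[
\varphi(x')=\ell\,\Psi\big((\xi_1-\xi_0)\cdot x'/\ell,\dots,(\xi_m-\xi_0)\cdot x'/\ell\big)
\]
has the required gradients.
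\end{proof}

The next lemma is the main step.
It replaces a field that is only weakly close to a gradient by a finite element gradient that the projection hardly changes, at almost no cost in energy.

\begin{lemma}\label{lem:space}
Put $\varepsilon=h^\gamma$.
Let $v\in X$, $p\in L^2(\GH)^d$, $w\in X^N$, and $L\ge1+\norm{v}_X+\norm{p}+\norm{w}_X$.
Assume that
\begin{equation}\label{eq:approxgrad}
\norm{\n\cdot p}\le h^{1/2}L,\qquad\Big|\int_{\GH}(p-\nabla v)\cdot\chi\dx S\Big|\le hL\norm{\chi}_X\quad\text{for all }\chi\in X^d.
\end{equation}
Then there is $\hat v\in X_h$ with
\begin{gather}
\norm{\hat v}_X\le CL,\qquad\norm{\hat v-v}+|B(\hat v-v)|\le C\varepsilon L,\label{eq:close}\\
\int_{\GH}f(\hat v,\nabla\hat v,w)\dx S\le\int_{\GH}f(v,p,w)\dx S+C\varepsilon L^2,\qquad\osc(\nabla_h\hat v)^2\le C\varepsilon L^2.\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
We use the scales $\rho=\varepsilon^{1/\beta}$, $r=\varepsilon^{1/2}\rho$, and $\ell=\varepsilon r$.
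By the choice of $\gamma$, we have $h=\varepsilon\ell$.
Each of $\rho$, $h/\rho$, and $h^{1/2}$ is at most $\varepsilon$.

\emph{Step 1: smoothing.}
Let $v_1=I_h\mathcal Sv$, $p_1=\mathcal Sp$, and $y_1=(v,p_1,w)$.
Testing~\eqref{eq:approxgrad} with $\mathcal S^*\chi$ gives $\norm{\mathcal S(p-\nabla v)}\le C(h/\rho)L$.
By Lemma~\ref{lem:moll},
\begin{equation}\label{eq:smooth}
\norm{v_1-v}\le C\rho L,\qquad\norm{\nabla_hv_1-p_1}\le C\varepsilon L,\qquad\norm{p_1}_X\le CL/\rho.
\end{equation}
In particular, $\norm{\n\cdot p_1}\le C\varepsilon L$.
For fixed $x$, the vector $\Pi(x)(p(x')-p_1(x))$ has mean zero with respect to $\kappa(x,x')\dx S(x')$.
Jensen's inequality gives
\[
f^c(x,y_1(x))\le\int_{\GH}\kappa(x,x')\,f\big(y_1(x)+\Pi(x)(p(x')-p_1(x))\big)\dx S(x').
\]
The argument of $f$ differs from $(v,p,w)(x')$ by
\[
\big(v(x)-v(x'),\ (I-\Pi(x))(p_1(x)-p(x')),\ w(x)-w(x')\big).
\]
On the support of $\kappa$, we have $|\n(x)\cdot p(x')|\le|\n(x')\cdot p(x')|+C\rho|p(x')|$.
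Hence this difference has norm at most $C\varepsilon L$ in $L^2(\kappa\dx S\dx S)$.
Integrating in $x$ and using $\int\kappa\dx S(x)=1+O(\rho)$, we obtain
\begin{equation}\label{eq:jensen}
\int_{\GH}f^c(x,y_1)\dx S\le\int_{\GH}f(v,p,w)\dx S+C\varepsilon L^2.
\end{equation}

\emph{Step 2: localization.}
Let $\{x_a\}$ be a maximal $r$-separated subset of $\GH$, let $D_a\subset\R^d$ be its open Voronoi cells, and put $G_a=D_a\cap\GH$.
Each $G_a$ lies between the surface balls of radii $r/2$ and $r$ around $x_a$, so $|G_a|$ is comparable to $r^{d-1}$.
The graph representation over $T_{x_a}$ gives the following fact.
\begin{itemize}
\item[($*$)] If a hyperplane has a unit normal $\ee$ with $|\Pi(x_a)\ee|\ge1/2$, then the points of $\overline{G_a}$ within distance $\varrho$ of it have measure at most $C\varrho r^{d-2}$.
\end{itemize}
Within distance $2r$ of $x_a$, the boundary of $D_a$ lies in a bounded number of bisecting hyperplanes.
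They satisfy the hypothesis of ($*$), because chords of length at most $4r$ are almost tangential.
In particular, the $G_a$ cover $\GH$ up to a null set.

Let $y_a=(v_a,p_a,w_a)$ be the mean of $y_1$ over $G_a$.
On $G_a$, put $\bar y=y_a$ and $e=\Pi(x_a)(p_1-p_a)$.
By~\eqref{eq:poincare} and~\eqref{eq:smooth},
\begin{equation}\label{eq:cells}
\norm{e}\le\norm{y_1-\bar y}\le C(r/\rho)L=C\varepsilon^{1/2}L,\qquad\norm{y_1-(\bar y+e)}\le C\varepsilon L.
\end{equation}
For the second bound, the components $v$ and $w$ contribute $O(rL)$.
The remaining component $\n(x_a)\cdot(p_1-p_a)$ contributes at most $2\norm{\n\cdot p_1}+CrL$.

Apply Lemma~\ref{lem:wells} at $(x_a,y_a)$ to obtain $\nu_a$, $\xi_j^a$, and $\varphi_a$.
Let $\xi$ be any measurable field with values in $\{\xi_j^a\}_j$ on $G_a$.
Use~\eqref{eq:wells} pointwise, and then replace $y_a+e$ by $y_1$ and $x_a$ by $x$.
By~\eqref{eq:cells} and the Lipschitz bounds on $f$ and $f^c$,
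\begin{equation}\label{eq:local}
\int_{\GH}f(y_1+\xi)\dx S\le\int_{\GH}f^c(x,y_1)\dx S+\sum_a\nu_a\cdot\int_{G_a}\xi\dx S+C\varepsilon L^2.
\end{equation}

\emph{Step 3: oscillation.}
Define
\[
\zeta_a=\min\{1,\operatorname{dist}(\cdot,\R^d\setminus D_a)/\ell\},\qquad\Theta=\sum_a\zeta_a\varphi_a,\qquad\hat v=v_1+I_h\Theta.
\]
Then $|\Theta|\le\ell$, and $\Theta$ is $C$-Lipschitz on $\R^d$, so $|\nabla_hI_h\Theta|\le C$.
Hence $\norm{\hat v}_X\le CL$ and $\norm{\hat v-v}\le C\rho L$.
Since $\rho^\beta=\varepsilon$, \eqref{eq:B} gives~\eqref{eq:close}.

Let $\Bad$ consist of those $x\in G_a$, for all $a$, that lie within $2\ell$ of $\partial D_a$ or within $4h$ of one of the hyperplanes associated with $\varphi_a$.
These hyperplanes have normals in $T_{x_a}$.
As $|\xi_j^a|\le C$, at most $Cr/\ell$ of them come within $2r$ of $x_a$.
By ($*$),
\begin{equation}\label{eq:bad}
|\Bad\cap G_a|\le C(\ell/r+h/\ell)\,r^{d-1}\le C\varepsilon|G_a|.
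\end{equation}
For $x\in G_a\setminus\Bad$, the function $\Theta$ is affine on the ambient ball of radius $4h$ around $x$, with a gradient $\xi(x)\in\{\xi_j^a\}_j$.
This ball contains all vertices of $\omega_J$, where $J\ni x$.
Since $\xi(x)\in T_{x_a}$,
\begin{equation}\label{eq:good}
|\nabla_hI_h\Theta-\xi(x)|\le Cr\quad\text{on }\omega_J.
\end{equation}
On $\Bad\cap G_a$, put $\xi=\xi_0^a$.

\emph{Step 4: estimates.}
The function $\zeta_a\varphi_a$ vanishes on $\GH\setminus G_a$ and is bounded by $\ell$.
On $G_a$, its surface gradient is $\xi+O(r+\mathbf 1_\Bad)$.
The second formula in~\eqref{eq:poincare} and~\eqref{eq:bad} give $|\int_{G_a}\xi\dx S|\le C\varepsilon|G_a|$.
The sum in~\eqref{eq:local} is therefore at most $C\varepsilon L$.
Next, \eqref{eq:cells} and~\eqref{eq:bad} imply
\[
\int_\Bad(1+|y_1|)\dx S\le C\varepsilon\int_{\GH}(1+|\bar y|)\dx S+|\Bad|^{1/2}\norm{y_1-\bar y}\le C\varepsilon L.
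\]
Together with~\eqref{eq:smooth} and $|\nabla_hI_h\Theta-\xi|\le C(r+\mathbf 1_\Bad)$, this yields
\[
\int_{\GH}f(\hat v,\nabla\hat v,w)\dx S\le\int_{\GH}f(y_1+\nabla_hI_h\Theta)\dx S+C\varepsilon L^2\le\int_{\GH}f(y_1+\xi)\dx S+C\varepsilon L^2.
\]
Now~\eqref{eq:local} and~\eqref{eq:jensen} prove the first bound in~\eqref{eq:energy}.

Finally, each element either satisfies~\eqref{eq:good} or lies in $\Bad$ up to a null set.
Thus $\osc(\nabla_hI_h\Theta)^2\le C(r^2+|\Bad|)\le C\varepsilon$.
Also, $\osc(\nabla_hv_1)\le C\norm{\nabla_hv_1-p_1}+Ch\norm{p_1}_X\le C\varepsilon L$.
This proves the second bound.
\end{proof}

This construction compares the slice energies in both directions.

\begin{lemma}\label{lem:compare}
Put $L=1+\norm{v}_X+\norm{w}_X$.
In each of the following cases, there is $\hat v\in X_h$ satisfying~\eqref{eq:close} and the stated inequality.
\begin{enumerate}
\item If $v\in X_h$ and $w\in X_h^N$, then $F(\hat v,w)\le F_h(v,w)+Ch^\gamma L^2$.
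\item If $v\in X$ and $w\in X^N$, then $\max\{F(\hat v,w),F_h(\hat v,w)\}\le F(v,w)+Ch^\gamma L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Put $p=\widetilde P\nabla_hv$.
We claim that $F_h(v,w)\ge\frac12|Bv|^2+\int f(v,p,w)\dx S_h$.
This is clear for the nodal scheme.
For the exact scheme, $y=(v,\nabla_hv,w)$ satisfies $Py=(v,p,w)$, and orthogonality gives
\[
\int q(y)\dx S_h=\int q(Py)\dx S_h+\int q(y-Py)\dx S_h\ge\int q(Py)\dx S_h.
\]
By Lemma~\ref{lem:proj}, \eqref{eq:approxgrad} holds with $CL$ in place of $L$.
Apply Lemma~\ref{lem:space}.

2. Lemma~\ref{lem:space} with $p=\nabla v$ gives the bound on $F(\hat v,w)$.
Put $g=\nabla_h\hat v$ and $y=(\hat v,g,w)$, so that $\osc(y)^2\le Ch^\gamma L^2$.
For $\Psi\in\{\psi,f\}$, the derivative $D\Psi$ is Lipschitz.
Taylor's formula and Lemma~\ref{lem:proj} give
\[
\Big|\int\Psi(\hat v,\widetilde Pg,w)-\Psi(y)\dx S_h\Big|\le|(\widetilde Pg-g,D_p\Psi(y))_h|+C\norm{\widetilde Pg-g}^2\le C\osc(y)^2.
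\]
The term $\alpha\norm{(I-P)g}_h^2$ obeys the same bound, and the geometric errors are $O(hL^2)$.
Hence $|F_h(\hat v,w)-F(\hat v,w)|\le Ch^\gamma L^2$.
\end{proof}

We return to the space--time energies, starting with the lower bound.

\begin{lemma}\label{lem:lower}
Let $u\in\V_h$ and $L=1+\norm{u}_\V$.
There is $\hat u\in\V$ with
\[
\norm{\hat u}_\V\le CL,\qquad\norm{\hat u-u^\sharp}_\Y\le Ch^\gamma L,\qquad\J(\hat u)\le\J_h(u)+CE_hL^2.
\]
\end{lemma}
\begin{proof}
On each half of a time step, $t\mapsto(u^\sharp(t),Ku^\sharp(t))\in X_h^{1+N}$ is continuous up to the endpoints.
Apply part~1 of Lemma~\ref{lem:compare} at each $t$.
After doubling the constants, the same $\hat v$ works in a neighborhood of $t$.
By compactness, we can choose $\hat u(t)=\hat v$ as a step function.
Integrate in time, use~\eqref{eq:close} to compare $\Lambda(\hat u)$ with $\Lambda(u^\sharp)$, and apply Lemma~\ref{lem:reduce}.
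\end{proof}

For the upper bound, the convex combinations in $F^\co$ have to be realized by switching in time.
We have no bound on their number of terms, so we sample one term per time block.
Let $K_0u(t)=\int_0^tu(t')\dx t'$, which is the operator with kernel $\mathbf 1_{(-T,0)}$.

\begin{lemma}\label{lem:upper}
Let $u\in\V$ and $L=1+\norm{u}_\V$.
There is a random element $U_h$ of $\V_h$, taking finitely many values, such that
\[
\max\{\E\J_h(U_h),\E\J(U_h)\}\le\Jr(u)+CE_hL^2,\qquad\E\norm{K_0(U_h-u)}_\Y\le CE_hL.
\]
\end{lemma}
\begin{proof}
Put $\tau=\delta^{2/3}$.
Group the time steps into blocks $Z_b$ with $\tau\le|Z_b|\le3\tau$, and let $A$ average over the blocks.
Denote the values of $Au$ and $\bar w=AKu$ on $Z_b$ by $u_b$ and $w_b$.
Choose independent, finitely valued random elements $V_b$ of $X$ with
\[
\E V_b=u_b,\qquad\E F(V_b,w_b)\le F^\co(u_b,w_b)+\tau,
\]
and let $U=\sum_b\mathbf 1_{Z_b}V_b$.
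Jensen's inequality and Lemmas~\ref{lem:slice} and~\ref{lem:time} give
\begin{equation}\label{eq:sample}
\E\int_\T F(U,\bar w)\dx t\le\int_\T F^\co(u,\bar w)\dx t+T\tau\le\int_\T F^\co(u,Ku)\dx t+CE_hL^2.
\end{equation}
By coercivity, $M=L+\norm{U}_\V$ satisfies $\E M^2\le CL^2$.

Apply part~2 of Lemma~\ref{lem:compare} to each value of $(V_b,w_b)$ to obtain $\hat V_b$, and put $\hat U=\sum_b\mathbf 1_{Z_b}\hat V_b$.
Since $\norm{\bar w}_\V\le CL$, we have $\norm{\hat U}_\V\le CM$ and $\norm{\hat U-U}_\Y+\norm{B(\hat U-U)}_{L^2}\le Ch^\gamma M$.
Let $U_h\in\V_h$ take the value $\hat V_b$ at the time nodes of $Z_b$, where a shared endpoint is assigned to the later block.

Let $W\in\{U_h,U_h^\sharp\}$ and $\Phi\in\{F,F_h\}$.
On $Z_b$, the function $W$ differs from $\hat U$ only on the last time step, where it is a convex combination of $\hat V_b$ and $\hat V_{b+1}$.
Since the blocks have comparable lengths and $\delta/\tau\le E_h$,
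\begin{equation}\label{eq:transition}
\norm{W}_\V\le CM,\quad\norm{A(W-\hat U)}_\V\le CE_hM,\quad\int_\T\Phi(W,\bar w)\dx t\le\int_\T F(U,\bar w)\dx t+CE_hM^2.
\end{equation}

Now decompose
\[
W-u=(W-\hat U)+(\hat U-U)+(U-Au)+(Au-u).
\]
Writing $g=Ag+(I-A)g$, Lemma~\ref{lem:time} shows that
\[
\norm{Kg}_\Y+\Big|\int_\T\langle Bg,z\rangle\dx t\Big|\le C\norm{Ag}_\V+CE_h\norm{g}_\V\qquad(g\in\V).
\]
Thus the left-hand side is at most $CE_hM$ for the first and fourth terms of the decomposition.
The same holds for the second term by the bounds on $\hat U-U$.
The third term has expectation zero, and independence gives
\[
\E\norm{K(U-Au)}_\Y^2=\sum_b\norm{K\mathbf 1_{Z_b}}_{L^2(\T)}^2\,\E\norm{V_b-u_b}^2\le C\varpi(\tau)L^2.
\]
Consequently,
\begin{equation}\label{eq:weakclose}
\E\norm{K(W-u)}_\Y^2\le CE_h^2L^2,\qquad|\E\Lambda(W)-\Lambda(u)|\le CE_hL.
\end{equation}
The first bound holds for $K_0$ by the same proof, as its kernel has translation modulus at most $2\tau$.

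By Lemma~\ref{lem:slice}, \eqref{eq:weakclose}, and the Cauchy--Schwarz inequality, replacing $\bar w$ by $KW$ in $\int_\T\Phi(W,\bar w)\dx t$ costs at most $CE_hL^2$ in expectation.
Combining this with~\eqref{eq:sample}--\eqref{eq:weakclose} gives
\[
\E\Big[\int_\T\Phi(W,KW)\dx t+\Lambda(W)\Big]\le\Jr(u)+CE_hL^2.
\]
The choice $(\Phi,W)=(F,U_h)$ bounds $\E\J(U_h)$.
The choice $(F_h,U_h^\sharp)$ and Lemma~\ref{lem:reduce} bound $\E\J_h(U_h)$.
\end{proof}

We can now prove the main results.
They hold for both schemes under the assumptions of Sections~2 and~3, and so for all admissible potentials~\eqref{eq:phi}.

\begin{theorem}[$\Gamma$-convergence]\label{th:gamma}
The energies $\J_h$ are equicoercive and $\Gamma$-converge weakly in $\V$ to the functional $\Jr$ in~\eqref{eq:relaxed}.
Moreover, $\Jr$ is the largest sequentially weakly lower semicontinuous functional below $\J$.
\end{theorem}
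\begin{proof}
Equicoercivity is part of Lemma~\ref{lem:reduce}.

\emph{Liminf inequality.}
Let $\V_h\ni u_h\rightharpoonup u$.
The differences $u_h^\sharp-u_h$ are bounded and have mean zero on each time step, so $u_h^\sharp\rightharpoonup u$.
The functions $\hat u_h$ of Lemma~\ref{lem:lower} then also converge weakly to $u$.
By Lemma~\ref{lem:time} and $\Jr\le\J$,
\[
\Jr(u)\le\liminf_h\J(\hat u_h)\le\liminf_h\J_h(u_h).
\]

\emph{Limsup inequality.}
Take $U_h$ from Lemma~\ref{lem:upper}.
By Markov's inequality, the event $\norm{K_0(U_h-u)}_\Y\le E_h^{1/2}$ has probability $\pi_h\to1$.
Fix $C_0$ with $\J_h+C_0\ge0$.
Some realization $u_h$ in this event satisfies
\[
\J_h(u_h)+C_0\le\pi_h^{-1}\big(\E\J_h(U_h)+C_0\big).
\]
Thus $\limsup_h\J_h(u_h)\le\Jr(u)$, and $(u_h)$ is bounded in $\V$.
Since $K_0$ is injective, $u$ is its only weak cluster point.

The same selection with $\J$ in place of $\J_h$ gives $u_h\rightharpoonup u$ with $\limsup_h\J(u_h)\le\Jr(u)$.
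Together with Lemma~\ref{lem:time}, this proves the last statement.
\end{proof}

Let $\mathcal W=\{Ku(t):u\in C([0,T];X),\ t\in\T\}$ be the set of attainable filter responses.

\begin{theorem}[Mosco convergence]\label{th:mosco}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\J_h$ Mosco-converges to some functional.
\item[(b)] $\J_h$ Mosco-converges to $\J$.
\item[(c)] $\Jr=\J$.
\item[(d)] $F(\cdot,w)$ is convex on $X$ for every $w\in\mathcal W$.
\end{enumerate}
They hold if $f$ is convex in $(s,p)$ for every fixed $w$.
They fail if $f(s,\cdot,0)$ is nonconvex on some tangent space for some $s$.
\end{theorem}
\begin{proof}
A Mosco limit is the weak $\Gamma$-limit, so it equals $\Jr$.
Evaluated along a strong recovery sequence, it equals $\J$ by Lemma~\ref{lem:reduce}.
Thus (a) implies (c).
If (c) holds, Theorem~\ref{th:gamma} gives the liminf inequality, and every strongly convergent sequence $u_h\in\V_h$ is a recovery sequence.
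This proves (b), and (b) implies (a).

If (d) holds, then $\Jr=\J$ on $C([0,T];X)$, and on $\V$ by continuity.
Conversely, assume (c).
For bounded $u$, the function $Ku$ is continuous.
As $F^\co\le F$, we get $F(u(t),Ku(t))=F^\co(u(t),Ku(t))$ at every point near which $u$ is continuous.
Given $u\in C([0,T];X)$, $t_0\in\T$, and $v\in X$, replace $u$ by $v$ on $(t_0-\varrho,t_0+\varrho)$ and let $\varrho\to0$.
This gives $F(v,Ku(t_0))=F^\co(v,Ku(t_0))$, which is (d).

The sufficient condition clearly implies (d).
For the last claim, there are $x_0$, $s$, and $p,\xi\in T_{x_0}$ with $f(s,p+\xi,0)+f(s,p-\xi,0)<2f(s,p,0)$.
Put
\[
v(x)=s+p\cdot(x-x_0),\qquad\chi_\ell(x)=\min\{\operatorname{dist}(\xi\cdot x,\ell\Z),(r-|x-x_0|)_+\}.
\]
On the surface ball of radius $r$ around $x_0$, we have $\nabla\chi_\ell=\pm\xi+O(r)$ outside a set whose measure vanishes as $\ell\to0$.
Also, $\chi_\ell\to0$ uniformly with bounded gradients, so $B\chi_\ell\to0$.
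Choosing first $r$ and then $\ell$ small gives $F(v+\chi_\ell,0)+F(v-\chi_\ell,0)<2F(v,0)$.
Since $0\in\mathcal W$, (d) fails.
\end{proof}

\begin{theorem}[Convergence of minimizers]\label{th:min}
The functionals $\J_h$ and $\Jr$ attain their minima, $\min\Jr=\inf\J$, and
\begin{equation}\label{eq:rate}
\Big|\min_{\V_h}\J_h-\inf_\V\J\Big|\le CE_h.
\end{equation}
Let $u_h$ be minimizers of $\J_h$.
\begin{enumerate}
\item The family $(u_h)$ is bounded in $\V$. Every weak cluster point $u$ minimizes $\Jr$, and $K_hu_h\to Ku$ strongly in $\Y^N$ along the corresponding subsequence.
\item If $\psi$ is convex in $(s,p)$ for every fixed $w$, then this subsequence converges strongly in $\V$, and $u$ minimizes $\J$.
\item If $\psi$ is convex, then $\J$ has a unique minimizer $u$, and $\norm{u_h-u}_\V\le CE_h^{1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence follows from Lemmas~\ref{lem:time} and~\ref{lem:reduce}, and $\min\Jr=\inf\J$ from Theorem~\ref{th:gamma}.
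Since $\J_h(u_h)\le\J_h(0)\le C$, the minimizers are bounded.
Lemma~\ref{lem:lower} gives $\inf\J\le\J_h(u_h)+CE_h$.
Lemma~\ref{lem:upper}, applied to a minimizer of $\Jr$, gives $\J_h(u_h)\le\E\J_h(U_h)\le\inf\J+CE_h$.
This proves~\eqref{eq:rate}.
Part~1 follows from the liminf inequality, the compactness of $K$, and $k_h\to k$.

In part~2, $\Jr=\J$ by Theorem~\ref{th:mosco}, and $F_h(\cdot,w)$ is strongly convex on $X_h$, uniformly in $h$ and $w$.
Choose $u_h'\in\V_h$ with $u_h'\to u$ strongly.
Apply Lemma~\ref{lem:reduce} to $u_h$, $u_h'$, and their midpoint.
In all three cases, compactness of $K$ allows us to replace the filter response by $Ku$.
Hence
\[
c\norm{u_h-u_h'}_\V^2\le\tfrac12\J_h(u_h)+\tfrac12\J_h(u_h')-\J_h\big(\tfrac12(u_h+u_h')\big)+o(1).
\]
The first two energies tend to $\J(u)$, and the limit inferior of the third is at least $\J(u)$.

In part~3, $\J$ and $\J_h$ are uniformly strongly convex in the norm of $\V$.
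Take $U_h$ from Lemma~\ref{lem:upper} for the minimizer $u$.
By~\eqref{eq:rate},
\[
c\,\E\big(\norm{U_h-u}_\V^2+\norm{U_h-u_h}_\V^2\big)\le\E\J(U_h)-\J(u)+\E\J_h(U_h)-\J_h(u_h)\le CE_h.
\]
The triangle inequality completes the proof.
\end{proof}

\section{Results for the Learned Potentials}
We now examine members of the family~\eqref{eq:phi} with $\eta_i=2$ and $\epsilon_\omega=1/2$.
All of them also satisfy the constraint $\norm{Q_i}_\infty\le1$ imposed in~\cite{Du25,Ha26}.
Let $H_\mu$ be the Moreau envelope of the absolute value.
If $Q_i\ee_j=\ee_j$, then $\phi_i(s\ee_j)=\mu_i^2g(s/\mu_i)$, where
\[
g(s)=H_1(s)-H_2(s)+s^2/8\ge s^2/8,\qquad g''=-1/4\quad\text{on }(1,2).
\]
For $Q_i=\ee_1\otimes\ee_1$, the inequality $M_\mu(s,p,w)\ge H_\mu(s)$ gives
\begin{equation}\label{eq:minorant}
\phi_i(s,p,w)\ge\mu_i^2g(s/\mu_i)+|p|^2/4.
\end{equation}

\subsection{Validity and Failure of Mosco Convergence}
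Both alternatives of Theorem~\ref{th:mosco} occur.
If only the last column of each $Q_i$ is nonzero, then $\psi$ is convex in $(s,p)$.
Mosco convergence and strong subsequential convergence of minimizers then hold.
This includes the nonconvex potentials with $Q_i=\ee_{d+2}\otimes\ee_{d+2}$.

If $N=1$ and $Q_1=I$, then $f(0,\cdot,0)$ is nonconvex along the first coordinate axis of $\R^d$.
This axis is tangent to $\GH$ where the last coordinate is maximal.
Mosco convergence therefore fails for every geometry, kernel, data, and mesh family.

The data term cannot be taken out of the envelope in~\eqref{eq:relaxed}.
For denoising with $N=1$, $Q_1=\ee_1\otimes\ee_1$, and $\lambda_\theta\epsilon_\theta^2\le2$, the function $s^2/2-\lambda_\theta\mu_1H_{2\mu_1}(\epsilon_\theta s)$ is convex, so $\Jr=\J$.
The slice energy with $B=0$ and $w=0$ is nonconvex on constants, so the regularizer alone differs from its relaxation.

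\subsection{Denoising}
The following Bolza-type example shows that $\Jr$ cannot be replaced by $\J$ in part~1 of Theorem~\ref{th:min}.

\begin{proposition}
There are admissible parameters and smooth data for which the denoising energy $\J$ has no minimizer.
\end{proposition}
\begin{proof}
Take $N=16$ and $\epsilon_\theta=\lambda_\theta=1$.
For $i\le15$, let $\mu_i=1$, $Q_i=\ee_1\otimes\ee_1$, and $k_i=0$.
The last expert has $Q_{16}=0$, the filter $K_0$, and a large parameter $\mu_{16}$.
Then $\phi_{16}(\mathbf y)\ge\frac14|\mathbf y|^2$ everywhere, and $\phi_{16}(\mathbf y)=\frac34|\mathbf y|^2$ for $|\mathbf y|_1\le\mu_{16}$.

The function $j(s)=\frac54s^2+15g(s)$ is superlinear and nonconvex.
Choose a point $s_*$ where $j$ exceeds its convex envelope, and let $c_*$ be the slope of the envelope there.
Then $s_*$ lies between two minimizers $a,b$ of $j(s)-c_*s$, but is not itself a minimizer.
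Put $w_*=K_0s_*$ and $z=c_*+\frac32K_0^*w_*$.
Up to an additive constant, $\J(u)\ge\iint\Psi_t(u,K_0u)\dx S\dx t$, with equality for spatially constant $u$, where
\[
\Psi_t(s,w)=\tfrac12s^2+15g(s)+\phi_{16}(s,0,w)-c_*s-\tfrac32w_*(t)w+\tfrac34w_*(t)^2.
\]
For $|s|+|w|\le\mu_{16}$, this equals $j(s)-c_*s+\frac34(w-w_*(t))^2$.
Everywhere, it is at least $\frac14(s^2+w^2)-C(|s|+|w|)$, with $C$ independent of $\mu_{16}$.
For large $\mu_{16}$, the minimum of $\Psi_t$ is thus attained exactly when $w=w_*(t)$ and $s$ minimizes $j(s)-c_*s$.

Spatially constant functions that switch ever faster between $a$ and $b$, with mean $s_*$, approach this pointwise bound.
A minimizer of $\J$ would have to attain it almost everywhere.
Then $K_0u=w_*$, so $u=s_*$, which is a contradiction.
\end{proof}

\subsection{Inverse Problem with Mass Lumping}
The computations in~\cite[Section~3.5]{Ha26} lump the regularizer but integrate the data term exactly:
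\[
\J_h^{\rm lump}(u)=\frac12\int_\T|B_hu-z_h|^2\dx t+R_h^{\rm lump}(u).
\]
For nonconvex potentials, this mismatch rewards alternation between consecutive time nodes.
The mechanism resembles that in lattice energies with next-to-nearest neighbor interactions~\cite{Br02}.

\begin{proposition}\label{prop:lump}
Consider ECGI with connected $\GH$.
There are admissible parameters with $N=1$ and constant data $z_h=z$ such that, for every kernel of sufficiently small $L^1$-norm,
\[
\limsup_{h\to0}\ \inf_{\V_h}\J_h^{\rm lump}<\inf_\V\J.
\]
\end{proposition}
\begin{proof}
Take $Q_1=\ee_1\otimes\ee_1$, $\mu_1=\epsilon_\theta$, and $\lambda_\theta=8/(\epsilon_\theta^2|\GH|)$, so that $f(s,0,0)=8g(s)/|\GH|$.
The function $s^2/2+8g(s)$ is superlinear and nonconvex.
Hence, for some $c_*$, the function $j(s)=\frac12(s-c_*)^2+8g(s)$ attains its minimum $j_*$ at two points $a\ne b$.
Let every electrode record the value $c_*$.
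Both $B$ and $B_h$ map the constant $1$ to $(1,\dots,1)$, which has norm $1$.

By~\eqref{eq:minorant}, for every kernel,
\[
\inf\J\ge T\inf_{v\in X}\Big\{\frac12|Bv-z|^2+\frac8{|\GH|}\int_{\GH}g(v)\dx S+\frac{\lambda_\theta}4\norm{\nabla v}^2\Big\}.
\]
As $\epsilon_\theta\to0$, almost minimizers on the right are bounded in $L^2$, and their gradients tend to zero.
Along a subsequence, they converge in $X$ to a constant, so the infimum over $v$ tends to $j_*$.
Fix $\epsilon_\theta$ such that $\inf\J\ge T(j_*-(a-b)^2/24)$.

Let $u_h$ be constant in space, with the values $a$ and $b$ at alternating time nodes.
On each time step, the mean of $\frac12(u_h-c_*)^2$ is smaller than its trapezoidal approximation by $(a-b)^2/12$.
Moreover, $|K_hu_h|\le C\norm{k_h}_{L^1}$.
For $\norm{k}_{L^1}\le1$, we obtain
\[
\J_h^{\rm lump}(u_h)\le T\Big(j_*-\frac{(a-b)^2}{12}\Big)+C\norm{k}_{L^1}+o(1).\qedhere
\]
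\end{proof}

The nodal scheme~\eqref{eq:nodal} uses one temporal rule for both terms.
By Theorem~\ref{th:min}, it has no such gap.

\section{Conclusion}
The finite element energies of~\cite{Ha26} converge without convexity and without higher-order terms.
Their limit is the relaxed energy~\eqref{eq:relaxed}, which agrees with the original one exactly when Mosco convergence holds.
The minimal values converge in every case, with the error bound~\eqref{eq:rate}.
Lumping only the regularizer can destroy this property, whereas the nodal scheme~\eqref{eq:nodal} retains it.
We do not claim that the exponent $\gamma$ is optimal.
Our results concern global minimizers, and the behavior under refinement of the stationary points found by descent methods remains open.

\end{document}
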